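\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\UniWit}{\ensuremath{\mathsf{UniWit}}}
\newcommand{\Nested}{\ensuremath{\mathsf{NestedUniWit}}}
\newcommand{\BoundedSAT}{\ensuremath{\mathsf{BoundedSAT}}}
\newcommand{\prob}{\ensuremath{\mathsf{Pr}}}
\newcommand{\expect}{\ensuremath{\mathsf{E}}}

\begin{document}

\title{Near-Uniformity of UniWit: A Short Proof with Nested Cells, and a
Counterexample without Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Random testing of hardware calls for generators that give every solution
of a set of constraints a fair chance of being chosen. The main theorem
of Chakraborty, Meel and Vardi (CAV 2013) asserts that their generator
{\UniWit} returns each of the $N$ witnesses of a CNF formula with
probability at least $1/(8N)$, conditioned on success. We show that this
is false for the algorithm as published, which draws a fresh hash
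function in every iteration. One change repairs it: draw a single
pairwise independent hash function and a single target, and use their
prefixes. For the repaired algorithm, a few lines prove the stronger
bound $2/(9N)$, without conditioning and without the side assumptions of
the original theorem.
\end{abstract}

\section{Introduction}

In constrained random testing, an engineer describes the legal stimuli of
a design by a Boolean formula $F$, and a generator supplies random
satisfying assignments, or \emph{witnesses}, of $F$. A bug may be
triggered by one witness only. It is therefore important that the
generator be \emph{near-uniform}: if $F$ has $N$ witnesses, each should
appear with probability at least $c/N$, for a constant $c>0$.

Generators with such guarantees typically use hashing to cut the set of
witnesses down to a cell small enough to list. Early algorithms of this
kind were aimed at complexity-theoretic results~\cite{JVV,BGP}, or asked
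the user for a parameter depending on $N$~\cite{GSS}. Chakraborty, Meel
and Vardi~\cite{CMV13} proposed {\UniWit}, which simply tries longer and
longer hash values until it meets a small nonempty cell. Their main
theorem gives $c=1/8$ from pairwise independence alone. This paper starts
from the question: \emph{What is the simplest reason that stopping at the
first small cell should be fair to every witness?}

The answer depends on how successive cells are related. If they are
nested, a witness lying in a small cell also lies in every earlier cell,
so it does not matter when the search stops. If they are independent, as
in the published algorithm, an early stop can discard the witness. We
prove the following.
\begin{itemize}
\item With nested cells and any pairwise independent hash family, every
  witness is returned with probability at least $2/(9N)$
  (Theorem~\ref{thm:main}). This gives the whole conclusion
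  of~\cite[Theorems 3 and 4]{CMV13}, with the same cell-size threshold, a
  better constant and fewer assumptions. The proof consists of one set
  inclusion and one use of Markov's inequality.
\item With independent cells, \cite[Theorem 3]{CMV13} is false. For affine
  pairwise independent hash families, including the one implemented
  in~\cite{CMV13}, no constant $c>0$ works (Theorem~\ref{thm:counter}).
\item With independent cells and any pairwise independent family, the
  success probability is still at least $5/36$
  (Theorem~\ref{thm:success}). Thus \cite[Theorem 4]{CMV13}, which was
  deduced from the false statement, is true as published.
\end{itemize}
To be plain, we do not prove the main theorem for the unmodified
algorithm, and the second result shows that this cannot be done. We prove
it after moving the random choice of the cells out of the loop.

Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:prior}
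recalls {\UniWit} and the earlier ideas that we use.
Section~\ref{sec:nested} contains the repaired algorithm and its entire
analysis. Section~\ref{sec:independent} treats the published algorithm,
and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelims}

Let $F$ be a satisfiable CNF formula on $n\ge1$ variables, let
$R_F\subseteq\{0,1\}^n$ be its set of witnesses, and let $N=|R_F|$. The
algorithms take an integer parameter $k\ge1$, which determines the
\emph{pivot} $P$ and the last \emph{level} $L$:
\[
P=\lceil 2n^{1/k}\rceil,\qquad
l=\lfloor (1/k)\log_2 n\rfloor,\qquad L=n-l .
\]
Since $P\ge 2^{l+1}$, we have $2^LP\ge 2^{n+1}\ge 2N$.

A family $H(n,j)$ of functions from $\{0,1\}^n$ to $\{0,1\}^j$ is
\emph{pairwise independent} if, for distinct $y,z$ and a uniformly chosen
member $h$, the pair $(h(y),h(z))$ is uniformly distributed. All families
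in this paper are assumed to have this property. A family is
\emph{affine} if its members have the form $z\mapsto Az+b$ over
$\mathrm{GF}(2)$. The convolution family $H_{conv}$ used in~\cite{CMV13}
is affine, as is the family of uniformly random xor constraints used
in~\cite{GSS}.

A function $h_j:\{0,1\}^n\to\{0,1\}^j$ and a target $\alpha_j\in\{0,1\}^j$
define a \emph{cell} at level $j$,
\[
S_j=\{z\in R_F \mid h_j(z)=\alpha_j\}.
\]
In particular $S_0=R_F$. If $h_j$ has pairwise independent uniform values
and $\alpha_j$ is chosen independently of $h_j$, then for distinct
$y,z\in R_F$,
\begin{equation}\label{eq:pair}
\prob[y\in S_j]=2^{-j},\qquad \prob[y,z\in S_j]=4^{-j}.
\end{equation}
We regard all of $S_0,\ldots,S_L$ as defined in every run, whether or not
the algorithm looks at them.

\section{Related Algorithms in Prior Work}\label{sec:prior}

We restate {\UniWit} below; our level $j$ is the quantity $i-l$
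of~\cite{CMV13}. Each of the tests in lines 1 and 4 is carried out by one
call to {\BoundedSAT}, a routine that lists witnesses until it has $P+1$
of them or runs out. All random choices are uniform and independent.
\begin{tabbing}
xxx \= xx \= xx \= xx \= \kill
{\bfseries \textsf{Algorithm}} $\UniWit(F,k)$:\\
1:\> {\bfseries if} $N\le P$ {\bfseries return} a random element of $R_F$;\\
2:\> {\bfseries for} $j=0,\ldots,L$\\
3:\>\> Draw $h_j\in H(n,j)$ and $\alpha_j\in\{0,1\}^j$;\\
4:\>\> {\bfseries if} $1\le|S_j|\le P$\\
5:\>\>\> Draw $u\in\{1,\ldots,P\}$;\\
6:\>\>\> {\bfseries return} the $u$-th element of $S_j$, or $\bot$ if $u>|S_j|$;\\
7:\> {\bfseries return} $\bot$;
\end{tabbing}
A run \emph{succeeds} if it does not return $\bot$. It \emph{stops at
level $j$} if it executes line 5 at that level, in which case each element
of $S_j$ is returned with probability $1/P$. The main theorem
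of~\cite{CMV13} is the following assertion.

\medskip
\noindent{\bfseries Published claim} (\cite[Theorem 3]{CMV13}).
\emph{If $n>2^k$, then each $y\in R_F$ satisfies
$\prob[\UniWit(F,k)=y\mid\text{success}]\ge 1/(8N)$.}
\medskip

\noindent
An unconditional form appears as Theorem 3.3.1 of~\cite{Meel14}. The
argument in~\cite{CMV13} assumes in addition that
$m=\log_2N-(1/k)\log_2n$ is an integer. It computes the expected size of
$S_m$ given $y\in S_m$, and applies Markov's inequality to bound
$\prob[y\in S_m,\ |S_m|\le P]$ from below. That bound is then used for the
probability of \emph{stopping} at level $m$ with $y\in S_m$. This last
step leaves out the probability of reaching level $m$, which can be
arbitrarily small.

Later generators~\cite{CMV14,DM22} aim at two-sided bounds. They use
$3$-wise independence and find the right level with an approximate model
counter, so their analyses rest on the guarantee of that counter. We
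neither use nor examine them here.

The ingredients of our repair are known. Nested cells obtained from
prefixes of one hash function were used for data streams by Gibbons and
Tirthapura~\cite{GT}, and for model counting by Chakraborty, Meel and
Vardi themselves~\cite{CMV16}; see~\cite{PVBM} for the connection. Our
estimate at a single level is a streamlined form of the Markov step
in~\cite{CMV13}, and for cells of size one it is the usual calculation
behind Valiant--Vazirani isolation~\cite{VV}. A close relative of
Theorem~\ref{thm:main} is the result of Broder et al.~\cite{BCFM} that,
under pairwise independence, each element of an $N$-element set has the
smallest hash value with probability $\Omega(1/N)$. What we add is the
observation that nesting removes the stopping level from the analysis of
{\UniWit}, and the proof that some repair is necessary. We are not aware
of an earlier counterexample.

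\section{The NestedUniWit Algorithm: Design and Analysis}\label{sec:nested}

Algorithm {\Nested} is obtained from {\UniWit} by drawing $h\in H(n,L)$
and $\alpha\in\{0,1\}^L$ once, before the loop, and replacing line 3 with
\begin{tabbing}
xxx \= xx \= xx \= xx \= \kill
3$'$:\>\> Let $h_j$ and $\alpha_j$ be the first $j$ bits of $h$ and of $\alpha$;
\end{tabbing}
The pivot, the range of levels, the stopping rule and the output rule are
unchanged. Prefixes of independent uniform strings are independent and
uniform, so (\ref{eq:pair}) still holds. In addition,
$S_0\supseteq S_1\supseteq\cdots\supseteq S_L$.

\medskip
\noindent{\bfseries Analysis of {\Nested}:}
We need neither $n>2^k$ nor an integrality assumption.

\begin{theorem}\label{thm:main}
For every satisfiable $F$, every $k\ge1$ and every pairwise independent
hash family, $\Nested(F,k)$ returns each $y\in R_F$ with probability at
least $2/(9N)$. Consequently it succeeds with probability at least $2/9$,
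and the probability of $y$ conditioned on success is at least
$2/(9N)>1/(8N)$.
\end{theorem}

\begin{proof}
Line 1 handles $N\le P$, so let $N>P$. The ratio $N/(2^jP)$ exceeds $1$ at
$j=0$, halves at each level, and is at most $1/2$ at $j=L$. Fix the level
$m$ at which its value $x$ lies in $(1/3,2/3]$.

If $y\in S_m$ and $|S_m|\le P$, the run stops at some level $j\le m$. Then
$y\in S_m\subseteq S_j$, so $y$ is returned with probability $1/P$.

If $y\in S_m$ and $|S_m|>P$, at least $P$ of the $N-1$ events
``$y,z\in S_m$'', for $z\in R_F\setminus\{y\}$, occur. By (\ref{eq:pair})
and Markov's inequality, this has probability at most $N4^{-m}/P$. Hence
$y$ is returned with probability at least
\begin{equation}\label{eq:level}
\frac{\prob[y\in S_m,\ |S_m|\le P]}{P}
\ \ge\ \frac{2^{-m}}{P}-\frac{N4^{-m}}{P^2}
\ =\ \frac{x(1-x)}{N}\ \ge\ \frac{2}{9N}.
\end{equation}
Summing over $y$ bounds the success probability, and conditioning on
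success cannot decrease the probability of $y$. \qed
\end{proof}

\noindent{\bfseries Implementation issues:}
With an affine family, the change amounts to adding one xor constraint per
iteration instead of replacing all of them. As in~\cite{CMV16}, nesting
also allows the least $j$ with $|S_j|\le P$ to be found by binary search.
The run stops at this level, unless it does not exist or its cell is
empty, in which case the run fails. So $O(\log n)$ calls to {\BoundedSAT}
produce the same output distribution.

\section{Results for the Published Algorithm}\label{sec:independent}

We now return to {\UniWit} with independent draws. Nothing in this section
is needed for Theorem~\ref{thm:main}.

\medskip
\noindent{\bfseries Failure of near-uniformity:}
An affine hash function usually cuts a subspace into cells of exactly
equal size. Suppose that this size is $P$ at some level, and add one
witness $y$ outside the subspace. At that level the algorithm accepts
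every cell except the one containing $y$, and it rarely goes further. In
the construction below we also delete the origin, so that the integrality
assumption of~\cite{CMV13} is met.

\begin{theorem}\label{thm:counter}
Let $k\ge1$ and $p\ge5$ be integers, and let $n=2^{(p-1)k}$. There is a
CNF formula $F$ with $n$ variables and $N=4^p$ witnesses, and a witness
$y$, such that for all affine pairwise independent families $H(n,j)$,
\[
\prob[\UniWit(F,k)=y\mid\text{success}]\ \le\ \frac{p+4}{2^p-4}\cdot\frac1N .
\]
\end{theorem}

Here $n>2^k$, and $\log_2N-(1/k)\log_2n=p+1$ is an integer. For $p=7$ the
bound is $11/(124N)<1/(8N)$. The published claim therefore fails for
$n=64$, $k=1$, and for $n=4096$, $k=2$. Letting $p$ grow rules out every
positive constant in place of $1/8$.

\begin{proof}
Put $d=2p$. Then $P=2^p$, $n\ge d+1$ and $L=n-p+1>p$. Let
\[
F=(z_1\vee\cdots\vee z_{d+1})\ \wedge\
\bigwedge_{a\le d}(\neg z_a\vee\neg z_{d+1})\ \wedge\
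\bigwedge_{a>d+1}\neg z_a .
\]
Let $V$ be the span of the first $d$ unit vectors, and let $y$ be the
$(d+1)$-st unit vector. Then $R_F=(V\setminus\{0\})\cup\{y\}$ and
$N=|V|=P^2$.

Call level $j$ \emph{deficient} if $h_j(V)\ne\{0,1\}^j$. Since $h_j$ is
affine, its nonempty fibres in $V$ all have the same size $K$. This size
is $N2^{-j}$ if the level is not deficient, and at least twice that if it
is. Counting the fibre of $h_j(0)$ by pairwise independence gives
$\expect[K]=1+(N-1)2^{-j}\le 1+N2^{-j}$. Therefore
\begin{equation}\label{eq:deficient}
\prob[j\text{ is deficient}]\le 2^j/N,\qquad
\prob[j\text{ is deficient and }y\in S_j]\le 1/N,
\end{equation}
where the second bound holds because $\alpha_j$ is uniform and independent
of $h_j$. At a level that is not deficient,
\begin{equation}\label{eq:size}
|S_j|=N2^{-j}+\mathbf{1}[h_j(y)=\alpha_j]-\mathbf{1}[h_j(0)=\alpha_j].
\end{equation}

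Let $E_j$ be the event that the run stops at level $j$ with $y\in S_j$. We
apply (\ref{eq:deficient}) and (\ref{eq:size}) in three ranges.
\begin{itemize}
\item For $j<p$, a level that is not deficient has $|S_j|\ge2P-1>P$. Hence
  $\prob[E_j]\le1/N$ for each of these $p$ levels.
\item If level $p$ is not deficient, $E_p$ requires
  $h_p(0)=h_p(y)=\alpha_p$. Hence $\prob[E_p]\le 1/N+4^{-p}=2/N$.
\item If level $p$ is not deficient and $y\notin S_p$, then
  $|S_p|\in\{P-1,P\}$. So the run goes beyond level $p$ with probability
  at most $2^p/N+2^{-p}=2/P$. The later draws are independent of this
  event, so $\sum_{j>p}\prob[E_j]\le(2/P)\sum_{j>p}2^{-j}\le2/N$.
\end{itemize}
Thus $y$ is returned with probability
$\frac1P\sum_j\prob[E_j]\le(p+4)/(PN)$.

Finally, with probability at least $1-\sum_{j\le p}2^j/N-1/P\ge1-3/P$, no
level up to $p$ is deficient and $y\notin S_p$. The run then stops at
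level $p$ with $|S_p|\ge P-1$. The success probability is therefore at
least $(1-3/P)(1-1/P)\ge1-4/P$, and dividing by it gives the result. \qed
\end{proof}

\noindent{\bfseries Probability of success:}
Theorem 4 of~\cite{CMV13} states that {\UniWit} succeeds with probability
at least $1/8$ when $n>2^k$. Since it was derived from the published
claim, it needs a new proof.

\begin{theorem}\label{thm:success}
For every satisfiable $F$, every $k\ge1$ and all pairwise independent
families $H(n,j)$, $\UniWit(F,k)$ succeeds with probability at least
$5/36>1/8$.
\end{theorem}

\begin{proof}
Assume $N>P$, and take $m$ as in the proof of Theorem~\ref{thm:main}.
Inequality (\ref{eq:level}) uses only (\ref{eq:pair}). Summing it over $y$
shows that a run reaching level $m$ succeeds with probability at least
$2/9$, whatever the earlier cells were. A run stopping at a level $j<m$
succeeds with probability $|S_j|/P\ge1/P$. This settles the case $P\le4$,
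so let $P\ge5$.

Let $B$ be the event that $|S_j|<2P/9$ for some $j<m$. Given
$S_0,\ldots,S_{m-1}$, the success probability is at least $2/9$ outside
$B$, and at least $1/P$ on $B$. For $j<m$, the size $|S_j|$ has mean
$\mu_j=N2^{-j}>2P/3$ and, by (\ref{eq:pair}), variance at most $\mu_j$.
Chebyshev's inequality gives
\[
\prob[B]\le\sum_{j<m}\prob\bigl[\,|S_j|<\mu_j/3\,\bigr]
\le\sum_{j<m}\frac{9}{4\mu_j}\le\frac94\cdot\frac{2^m}{N}\le\frac{27}{4P}.
\]
As $t(2/9-t)\le1/81$ for all real $t$, the success probability is at least
\[
\frac29-\Bigl(\frac29-\frac1P\Bigr)\frac{27}{4P}
\ \ge\ \frac29-\frac{27}{4}\cdot\frac1{81}\ =\ \frac5{36},
\]
as required. \qed
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The thesis of~\cite{CMV13}, that pairwise independence and a small pivot
suffice for near-uniform generation, is correct once the cells are nested.
The proof then looks at one level only, and needs no estimate of the model
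count, no variance bound and no information about where the search stops.
With independent cells, the algorithm still succeeds with constant
probability, but with affine hashing it can almost entirely miss a
witness. Our counterexample is highly structured, and it does not bear on
the measurements reported in~\cite{CMV13}. We have not compared the two
algorithms experimentally.

\end{document}
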